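\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,natbib}
\def\R{\mathbb R}
\def\C{\mathbb C}
\def\X{\mathsf X}
\def\S{\mathcal S}
\def\W{\mathcal W}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title[Networks from a single node]{Identification of non-Gaussian Markov random fields from a single observed node}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider auto-models in which all nodes but one are missing. For every compactly supported single-site measure outside an explicit classical family, we show that the law of the remaining node determines almost every finite connected network: its size, its graph and all its parameters. For a dense $G_\delta$ set of smooth single-site potentials there is no exceptional network. The law of one node then determines every connected, locally finite network, finite or infinite, and also its Gibbs measure up to symmetry. We deduce consistent estimators of the unobserved network, which converge at the parametric rate in the finite case.
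\end{abstract}
\maketitle
\setcounter{secnumdepth}{3}

\section{Introduction and statement of the results}

Markov random fields are a standard description of the dependence structure of a random vector. In the auto-models of \cite{besag}, the variables $\{X_s,\,s\in\S\}$ have joint law
\begin{equation}\label{model}
\mu_\theta(dx)=\frac1{Z_\theta}\exp\Big\{\sum_{s}\theta(s,s)x_s+\sum_{s<\ell}\theta(s,\ell)x_sx_\ell\Big\}\prod_s\rho(dx_s).
\end{equation}
The single-site measure $\rho$ is known, and the symmetric matrix $\theta$ is the network to be estimated. With complete data this problem is well understood (see e.g.\ \cite{ravikumar}).

\cite{atchade} studied the case where some nodes of a possibly infinite network are never recorded. He bounded the error of the penalized pseudo-likelihood estimator that ignores them. The bound contains a bias term that is small only if the missing nodes are weakly coupled to the observed ones, and he left open how to detect that nodes are missing. Both difficulties arise because a marginal of (\ref{model}) is usually not an auto-model.

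The goal of this paper is to show that this lack of closure is what makes the missing nodes recoverable. Suppose that a single node $o$ is observed, and let $\Psi$ be the Laplace transform of $\rho$. If the network is a star centered at $o$, the density of $X_o$ with respect to $\rho$ is proportional to
\[e^{\theta(o,o)x}\prod_{\ell\ne o}\Psi\big(\theta(\ell,\ell)+\theta(o,\ell)x\big).\]
For a Gaussian $\rho$ the factors merge into one. For a binary $\rho$ the product is seen at only two points. In other cases one may hope to separate the factors. In a general network there is no product form, and distant nodes act on $o$ through many nested integrals. We prove that the whole network can nevertheless be recovered.

Theorem \ref{thm1} shows this for almost every finite network, as soon as $\rho$ does not solve a differential equation of a specific classical type. Theorem \ref{thm2} shows it for \emph{every} network when $\rho$ has a typical smooth density. Infinite graphs, tied parameters and phase transitions are then allowed. Neither result needs weak coupling, decay of correlations, or knowledge of the number of missing nodes.

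Earlier work on hidden nodes uses structure of a different kind. \cite{cpw} treat Gaussian fields with few hidden nodes, \cite{av} treat locally tree-like graphs, and \cite{bkm} recover the graph induced on the observed nodes of a ferromagnet. Identifiability of discrete models has been studied through tensor decompositions and Jacobian ranks (\cite{amr,cms,sv,mm,gu}). In Gaussian models and on a fixed finite alphabet, a count of parameters forces the number of observed nodes to grow with the hidden part. For continuous fields, \cite{su} use non-Gaussian hidden nodes to enrich the observed law. The principle that non-Gaussianity helps identification is familiar from independent component analysis (\cite{comon}).

The closest analogues concern feed-forward neural networks. \cite{fefferman} recovers a generic $\tanh$ network from its input-output map. \cite{vb} remove the genericity for a dense family of nonlinearities whose singularities are placed in general position. We borrow that idea in Proposition \ref{spline}. These authors work with compositions of functions, whereas we have to undo integrals over graphs with cycles. The differentiation along pencils of lines in Lemma \ref{lemS} is a classical device of integral geometry (\cite{john}).

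Section \ref{setting} describes the setting and Section \ref{results} states the results. The proofs are in Section \ref{proofs}.

\subsection{The setting}\label{setting}
Let $\rho$ be a finite measure on $\R$ whose support $\X$ is compact and has at least two points. After an affine change of variable, $\min\X=-1$ and $\max\X=1$. Any single-site potential $A$ is absorbed in $\rho$. A model on a more general state space with interaction $B_0(x)B_0(y)$, $B_0$ bounded, reduces to this case by passing to the variables $B_0(X_s)$.

A \emph{network} consists of a finite or countable set $\S$, a root $o\in\S$, and a symmetric matrix $\theta:\S\times\S\to\R$. Its graph joins $s\neq\ell$ when $\theta(s,\ell)\ne0$. We assume throughout that this graph is connected and that each node has finitely many neighbors. For a finite $\Lambda\subseteq\S$, let
\[H_\Lambda(x)=\sum_{s\in\Lambda}\theta(s,s)x_s+\sum_{\{s,\ell\}\subseteq\Lambda,\ s\neq\ell}\theta(s,\ell)x_sx_\ell .\]
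A \emph{Gibbs measure} of $\theta$ is a law $\mu$ on $\X^\S$ such that, for each finite $\Lambda$, the conditional density of $X_\Lambda$ given $X_{\S\setminus\Lambda}$, with respect to $\rho^\Lambda$, is proportional to
\begin{equation}\label{dlr}
\exp\Big\{H_\Lambda(x)+\sum_{s\in\Lambda,\,\ell\notin\Lambda}\theta(s,\ell)x_sX_\ell\Big\}.
\end{equation}
Gibbs measures exist but need not be unique (\cite{georgii}). If $\S$ is finite, (\ref{model}) is the only one. The \emph{root law} is the law of $X_o$.

Two networks are \emph{isomorphic} if a root-preserving bijection carries one matrix to the other. The automorphisms of a network form a compact group $\textsf{Aut}(\theta)$. We write $\bar\mu$ for the average of $\mu$ over this group.

There is one further symmetry. If some tilt $e^{\beta x}\rho(dx)$ is even, then replacing $X_s$ by $-X_s$ turns an auto-model into another one with the same graph. We call two finite networks \emph{equivalent} if their laws (\ref{model}) differ by a root-preserving relabeling and by sign changes at nodes other than the root. Comparing conditional laws shows that a sign change is possible only if $\rho$ has an even tilt. Otherwise equivalent networks are isomorphic.

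For a finite connected rooted graph $G$, let $d(G)$ be its number of nodes plus its number of edges. The networks on $G$ are then points of $\R^{d(G)}$. We write $d(\theta)=d(G)$ when $G$ is the graph of $\theta$.

\subsection{Identifiability, consistency and rate of convergence}\label{results}
The first result needs one assumption, which is discussed in Section \ref{comment}. Derivatives are taken in the sense of distributions, and the empty set counts as finite.

\medskip
\noindent\textbf{A1.} There is no nonzero operator $D=\sum_{k=0}^n(a_k+b_kx)\,d^k/dx^k$, with constants $a_k,b_k$, such that $D\rho$ has finite support.
\medskip

\begin{theo}\label{thm1}
Assume A1. For each finite connected rooted graph $G$ there is a Lebesgue null set $\mathcal N_G\subset\R^{d(G)}$ with the following property. If $\theta\in\R^{d(G)}\setminus\mathcal N_G$, then every finite network $\theta'$ with $d(\theta')\le d(G)$ and the same root law as $\theta$ is equivalent to $\theta$.

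Moreover, for each $d$, this statement holds for all $G$ with $d(G)\le d$ and all single-site measures in a weak neighborhood of $\rho$.
\end{theo}
\begin{proof} See Section \ref{proof1}.\end{proof}

Given two networks that avoid the null sets, we can apply the theorem to the one with more parameters. So the root law determines the network, up to equivalence, among all such networks of all sizes. The last statement covers finite state spaces: for networks of bounded size, any sufficiently fine discretization of $\rho$ will do.

\begin{rem}\label{phi4}
The first part of Theorem \ref{thm1} also holds for $\rho(dx)=e^{A(x)}dx$ on the whole line, where $A$ is a polynomial of even degree $k\ge4$ with negative leading coefficient, translated so that it has no term in $x^{k-1}$. This includes the $\varphi^4$ model. See Section \ref{proofrem}.
\end{rem}

Theorem \ref{thm1} says nothing about a given network, such as a lattice with equal couplings, or about infinite networks. The next result covers all of them.

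\begin{theo}\label{thm2}
Let $0\le k\le\infty$. There is a dense $G_\delta$ set $\mathcal A\subset C^k([-1,1])$ such that the following holds when $\rho(dx)=e^{A(x)}dx$ on $[-1,1]$ with $A\in\mathcal A$. Let $\theta,\theta'$ be any two networks, finite or infinite, with Gibbs measures $\mu,\mu'$. Their root laws coincide if and only if $\theta$ and $\theta'$ are isomorphic and, under this identification, $\bar\mu=\bar\mu'$.
\end{theo}
\begin{proof} See Section \ref{proof2}.\end{proof}

For instance, the one-site law of a homogeneous nearest-neighbor model on $\mathbb Z^m$ is then produced by no other network. If $\theta$ has no nontrivial automorphism, the law of $X_o$ determines the joint law of the entire field, even when there are several phases. Proposition \ref{spline} gives explicit elements of $\mathcal A$ for finite $k$.

We now turn to estimation. Let $\theta_\star$ be the true network. We observe $n$ independent copies of $X_o$, with distribution function $F_\star$ and empirical distribution function $F_n$. Fix $L,\lambda>0$.

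For finite networks, write $F_\theta$ for the distribution function of the root. Let $\mathcal M(d)$ be the set of networks with $d(\theta)\le d$ and entries in $[-L,L]$. Define
\[\hat d_n=\min\Big\{d:\ \min_{\theta\in\mathcal M(d)}\|F_\theta-F_n\|_\infty\le\sqrt{n^{-1}\log n}\Big\},\]
with $\hat d_n=1$ if there is no such $d$. Let $\hat\theta_n$ minimize $\|F_\theta-F_n\|_\infty$ over $\mathcal M(\hat d_n)$.

For possibly infinite networks, let $\mathcal C$ be the class of networks with $\sup_s\sum_\ell|\theta(s,\ell)|\le L$ and $|\theta(s,\ell)|\ge\lambda$ on every edge. Among all networks in $\mathcal C$ and all their Gibbs measures, let $(\tilde\theta_n,\tilde\mu_n)$ minimize, to within $1/n$, the uniform distance between $F_n$ and the distribution function of the root.

\begin{theo}\label{thm3}
(a) Assume A1, and let $\theta_\star\in[-L,L]^{d(G)}\setminus\mathcal N_G$. Almost surely, the graph of $\hat\theta_n$ is isomorphic to $G$ for all large $n$. After replacing $\hat\theta_n$ by an equivalent network, $\|\hat\theta_n-\theta_\star\|_2=O_p(n^{-1/2})$.

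(b) Let $\rho$ be as in Theorem \ref{thm2}, and let the data come from any Gibbs measure of any $\theta_\star\in\mathcal C$. Almost surely, for every $r$, the rooted balls of radius $r$ in the graphs of $\tilde\theta_n$ and $\theta_\star$ are isomorphic for all large $n$. Under suitable isomorphisms, the entries of $\tilde\theta_n$ on this ball converge to those of $\theta_\star$.
\end{theo}
\begin{proof} See Section \ref{proof3}.\end{proof}

Thus no bias due to the missing nodes remains. The theorem also answers the detection question for these models. If $p$ nodes of the network are recorded, the rule that declares nodes missing when the estimated network has more than $p$ nodes is almost surely correct for all large $n$. These statements concern a fixed true network. We give no bound on how the constants depend on it, and no efficient algorithm.

\subsubsection{Comment on A1}\label{comment}
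Suppose that A1 fails. Off a finite set, $\rho$ then solves a linear differential equation whose leading coefficient has at most one zero. So $\rho$ consists of finitely many atoms and a density with finitely many analytic pieces. Each piece continues analytically along every path in $\C$ that avoids that zero.

\begin{example}
A1 therefore holds in each of the following cases.
\begin{enumerate}
\item $\X$ is infinite and has empty interior, or $\rho$ has infinitely many atoms or a singular continuous part.
\item The density of $\rho$ fails to be analytic at infinitely many points.
\item On some interval the density is analytic, and its continuation has at least two singular points. Examples are the beta laws with two non-integer exponents and the truncated Cauchy and logistic laws.
\item On some interval the density is $e^{A}$, where $A$ is entire and is not a polynomial of degree at most two. Indeed, by Gronwall's inequality an entire solution of $Df=0$ is $O(e^{C|z|^2})$, and for $f=e^A$ this forces $A$ to have degree at most two.
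\end{enumerate}
\end{example}

Some assumption is needed. If $\X$ is finite, the root law has $|\X|-1$ degrees of freedom, and the conclusion of Theorem \ref{thm1} fails once $d(G)\ge|\X|$. It also fails for the Gaussian law on $\R$, which violates A1. We do not claim that A1 is necessary. It excludes the truncated Gaussian and gamma laws and the piecewise polynomial densities, and our proof does not cover these.

\section{Proofs}\label{proofs}
\subsection{Some basic facts}
Let $\mathcal E_d$ be the space of entire functions $E$ on $\C^d$ such that $|E(z)|\le Ce^{C|z|^2}$ for some $C$, with $\mathcal E_0=\C$. Let $\Lambda_r$ be the ball of radius $r$ around the root. Write $x$ for the coordinates in $\Lambda_r$ and $h$ for the $d$ coordinates in $\Lambda_{r+1}\setminus\Lambda_r$. Under any Gibbs measure, the density of $X_{\Lambda_{r+1}}$ with respect to $\rho^{\Lambda_{r+1}}$ has the form
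\begin{equation}\label{layer}
\exp\{H_{\Lambda_r}(x)+x^TWh\}\,E(h).
\end{equation}
Here $W$ is a block of $\theta$ with no zero column, and $E\in\mathcal E_d$ is positive on $\R^d$. To see this, average the normalized density (\ref{dlr}) for $\Lambda_{r+1}$ over the outside variables. Only $h$ interacts with them. So $E$ is $\exp H_{\Lambda_{r+1}\setminus\Lambda_r}$ times the Laplace transform of a compactly supported positive measure.

\begin{lemma}\label{dich}
Let $v_1(\tau),\dots,v_n(\tau)$ be distributions depending on $\tau\in\R^m$, whose pairings with test functions extend to entire functions of $\tau$. If they are linearly independent for one $\tau$, they are so on an open set of full measure. Otherwise there are entire functions $c_i$, not all zero, such that $\sum_ic_i(\tau)v_i(\tau)=0$ for all $\tau$.
\end{lemma}
\begin{proof}
Let $R$ be the maximal rank of the family. Choose $R$ members and $R$ test functions whose pairing matrix has determinant $\Delta(\tau)\not\equiv0$. The set $\{\Delta\ne0\}$ is open and has full measure, which settles the case $R=n$. If $R<n$, Cramer's rule expresses a further member through the chosen ones on this set. Multiply by $\Delta$ and extend by continuity.
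\end{proof}

\subsection{Almost every network: proof of Theorem \ref{thm1}}\label{proof1}
We first show that the conditional moments of the missing nodes generically satisfy no linear relation with polynomial coefficients. We then use this to pass from the law of a ball to the law of the next ball.

\subsubsection{Preliminaries}
Call a finite family of distributions on $\R$, or of entire functions, \emph{free} if it is linearly independent over $\C[x]$. A distribution has finite support exactly when a nonzero polynomial annihilates it. So no nontrivial polynomial combination of a free family has finite support.

Call a finite family of distributions $(u_\beta)$ \emph{$\partial$-free} if $\sum_{\beta,k}c_{\beta k}u_\beta^{(k)}$ has finite support only when all the constants $c_{\beta k}$ vanish. Assumption A1 says that the pair $(\rho,x\rho)$ is $\partial$-free.

\begin{lemma}\label{lemS}
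Let $(u_j)$ be a free family of distributions and $(\psi_i)$ a free family of entire functions. For almost every $(b,w)\in\R^2$, the family $(\psi_i(b+wx)u_j)_{i,j}$ is free.
\end{lemma}
\begin{proof}
It suffices to exclude relations whose coefficients have degree at most $n$, for each fixed $n$. If such relations exist on a set of positive measure, Lemma \ref{dich} gives
\[\sum_j\Phi_j(x;b,w)\,u_j=0,\qquad \Phi_j(x;b,w)=\sum_iP_{ij}(x;b,w)\psi_i(b+wx),\]
for all $(b,w)$. The $P_{ij}$ are polynomials in $x$ with coefficients entire in $(b,w)$, and they are not all zero.

The operator $\delta=\partial_w-x\partial_b$ annihilates $u_j$ and $\psi_i(b+wx)$. Hence for every $k\ge0$,
\[\sum_j(\delta^k\Phi_j)\,u_j=0,\qquad\delta^k\Phi_j=\sum_i(\delta^kP_{ij})\,\psi_i(b+wx).\]
At $w=0$ the function $\delta^k\Phi_j$ is a polynomial in $x$. It therefore vanishes, because $(u_j)$ is free. By Taylor's formula,
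\[\Phi_j(x;b-wx,w)=\sum_{k\ge0}\frac{w^k}{k!}(\delta^k\Phi_j)(x;b,0)=0.\]
Thus $\Phi_j\equiv0$. Since $(\psi_i)$ is free, $P_{ij}(\cdot\,;b,w)=0$ whenever $w\ne0$. This is a contradiction.
\end{proof}

\begin{lemma}\label{lemT}
Let $(u_\beta)$ be $\partial$-free and let $(\psi_i)$ be a free family of entire functions. For almost every $(b,w)$, the family $(\psi_i(b+wx)u_\beta)_{i,\beta}$ is $\partial$-free.
\end{lemma}
\begin{proof}
It suffices to consider derivatives of order at most $n$, for each fixed $n$. Extend $(\psi_i)$ to a maximal free subfamily $(\chi_a)$ of $(\psi_i^{(l)})_{l\le n}$. Choose a maximal free subfamily $(v_j)$ of $(u_\beta^{(k)})_{k\le n}$. By maximality there are polynomials $p,q\ne0$ and $p_{ila},q_{\beta kj}$ such that
\[p\,\psi_i^{(l)}=\sum_ap_{ila}\chi_a,\qquad q\,u_\beta^{(k)}=\sum_jq_{\beta kj}v_j .\]
Suppose that $\sum c_{i\beta k}\,(\psi_i(b+wx)u_\beta)^{(k)}$ has finite support. Multiply it by $p(b+wx)q(x)$ and use Leibniz's rule. Then $\sum_{a,j}\Gamma_{aj}(x)\chi_a(b+wx)v_j$ has finite support, where
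\[\Gamma_{aj}(x)=\sum_{i,\beta,k}c_{i\beta k}\sum_{l=0}^k\binom kl w^l\,p_{ila}(b+wx)\,q_{\beta,k-l,j}(x).\]
By Lemma \ref{lemS}, for almost every $(b,w)$ this forces all the $\Gamma_{aj}$ to vanish.

The map $c\mapsto\Gamma$ is linear between finite-dimensional spaces, and its matrix is polynomial in $(b,w)$. It is therefore injective almost everywhere if it is injective at one point. Take $w=0$ and $p(b)\ne0$. For $\chi_a=\psi_i$ we then have $\Gamma_{aj}=p(b)\sum_{\beta,k}c_{i\beta k}q_{\beta kj}$. If $\Gamma=0$, it follows that $q\sum_{\beta,k}c_{i\beta k}u_\beta^{(k)}=0$ for each $i$. Since $(u_\beta)$ is $\partial$-free, $c=0$.
\end{proof}

For a finite graph $G$ with node set $\S$, let $\W_G$ be the real span of $1$, the variables $x_s$, and the products $x_sx_\ell$ over edges. An element $H\in\W_G$ is a parameter $\theta\in\R^{d(G)}$ together with a constant term. For $O\subseteq\S$ and a function $P$ on $\X^\S$, write $[P]_{O,H}$ for the marginal on $\X^O$ of the signed measure $Pe^H\rho^\S$.

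Call $H$ \emph{regular} if $[P]_{O,H}\ne0$ for every nonempty $O\subseteq\S$ and every nonzero polynomial $P$ that has degree at most two in each variable of $O$ and at most one in each other variable.

\begin{prop}\label{regular}
Assume A1. For a finite connected graph $G$, the regular elements of $\W_G$ form an open set of full measure. The same holds for all single-site measures in a weak neighborhood of $\rho$, which depends on $G$.
\end{prop}
\begin{proof}
Let $T$ be a tree with root $s$, and let $H\in\W_T$. For a set $\alpha$ of nodes, put $U_\alpha=[\prod_{\ell\in\alpha}x_\ell]_{\{s\},H}$. We claim that $H$ can be chosen so that
\begin{equation}\label{tree}
(U_\alpha)_{\alpha}\text{ is $\partial$-free}\qquad\text{and}\qquad(U_\alpha)_{\alpha\not\ni s}\text{ is free}.
\end{equation}
For a single node, $H=0$ works by A1. Any larger rooted tree is obtained by joining the root $s'$ of a smaller tree $T'$ to the root $s$ of a smaller tree $T$. Let $H'$ and $H$ satisfy (\ref{tree}) on these trees, and consider $H+H'+(b+wx_s)x_{s'}$. The corresponding measures are
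\[\psi_{\alpha'}(b+wx)\,U_\alpha(dx),\qquad\psi_{\alpha'}(t)=\int e^{ty}\,U'_{\alpha'}(dy).\]
A polynomial relation $\sum R_{\alpha'}(t)\psi_{\alpha'}(t)=0$ gives $\sum R_{\alpha'}(-d/dy)U'_{\alpha'}=0$. So $(\psi_{\alpha'})$ is free. Lemmas \ref{lemS} and \ref{lemT} now give (\ref{tree}) for the joined tree, for almost every $(b,w)$. This proves the claim.

Fix a nonempty $O\subseteq\S$. The graph $G$ has a spanning forest in which each tree contains exactly one node of $O$. Root each tree at that node, and let $H$ be a sum of elements satisfying (\ref{tree}) on these trees. For a monomial $P$ of the allowed degrees, $[P]_{O,H}$ is the product over $s\in O$ of measures $x_s^{j_s}U_{\alpha_s}(dx_s)$ with $s\notin\alpha_s$. By (\ref{tree}) these products are linearly independent. Apply Lemma \ref{dich} and intersect over $O$.

Finally, for each $O$ the independence at the chosen $H$ is witnessed by a nonzero determinant of integrals of continuous functions against $\rho^\S$. It therefore persists in a weak neighborhood of $\rho$.
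\end{proof}

\begin{prop}\label{rigid}
Let $G,G'$ be finite connected rooted graphs, and identify their roots. Let $\phi$ be an analytic diffeomorphism from a connected open set $U\subseteq\W_G$ onto an open subset of $\W_{G'}$. Suppose that for all $H\in U$, both $H$ and $\phi(H)$ are regular and $[1]_{\{o\},H}=[1]_{\{o\},\phi(H)}$. Then for all $H\in U$ the measures $e^H\rho^\S$ and $e^{\phi(H)}\rho^{\S'}$ differ by a relabeling and sign changes of the nodes other than $o$.
\end{prop}
\begin{proof}
During the proof we relabel nodes of $G'$ and change their signs. A sign change replaces $\rho$ by its mirror image at that node, and it preserves $\W_{G'}$ and regularity. Suppose that a set $O\ni o$ of nodes of $G$ has been identified in this way with a set of nodes of $G'$, so that
\begin{equation}\label{ind}
[1]_{O,H}=[1]_{O,\phi(H)}\qquad\text{for all }H\in U.
\end{equation}
Let $B$ and $B'$ be the sets of nodes outside $O$ that have a neighbor in $O$, in $G$ and in $G'$. We show that $|B|=|B'|$ and that (\ref{ind}) extends to $O\cup B$. Since both graphs are connected, the proposition follows by iteration.

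\smallskip
\emph{Step 1: first derivatives.} Write $\partial_f\phi\in\W_{G'}$ for the derivative of $\phi$ in the direction $f\in\W_G$. Differentiating (\ref{ind}) gives $[f]_{O,H}=[\partial_f\phi]_{O,\phi(H)}$. With $f=1$, regularity yields $\partial_1\phi=1$. Let $s\in O$, and suppose that $f$ and $x_sf$ both lie in $\W_G$. Multiplication by $x_s$ commutes with taking the marginal on $O$, so $[\partial_{x_sf}\phi-x_s\partial_f\phi]_{O,\phi(H)}=0$. By regularity,
\begin{equation}\label{key}
\partial_{x_sf}\phi=x_s\,\partial_f\phi\qquad\text{on }U.
\end{equation}
In particular $\partial_{x_s}\phi=x_s$ for $s\in O$.

For $u\in B$, choose a neighbor $s(u)\in O$ and put $g_u=\partial_{x_u}\phi$. By (\ref{key}), $x_{s(u)}g_u\in\W_{G'}$. So $g_u$ is an affine function of the variables adjacent to $s(u)$ in $G'$. Thus the differential of $\phi$ maps the affine functions of $x_{O\cup B}$ injectively into the affine functions of $x_{O\cup B'}$. The same argument applies to $\phi^{-1}$. Hence $|B|=|B'|$, and for each $H$ the map
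\[J_H:\ x_{O\cup B'}\longmapsto\big(x_O,(g_u(x))_{u\in B}\big)\]
is an affine bijection.

\smallskip
\emph{Step 2: higher derivatives.} For $u,v\in B$, applying (\ref{key}) twice gives
\[x_{s(u)}x_{s(v)}\,\partial_{x_u}\partial_{x_v}\phi=\partial_{x_{s(u)}x_u}\partial_{x_{s(v)}x_v}\phi\in\W_{G'}.\]
The elements of $\W_{G'}$ have degree at most two, so $\partial_{x_u}\partial_{x_v}\phi$ is a constant polynomial. In the same way all third derivatives in these directions vanish. For fixed $H$ and small $b\in\R^B$ we therefore have
\[\phi(H+b\cdot x_B)=\phi(H)+b\cdot g+c(b),\]
where $c$ is a real quadratic form. Inserting this in (\ref{ind}) gives
\begin{equation}\label{lap}
[e^{b\cdot x_B}]_{O,H}=e^{c(b)}\,[e^{b\cdot g}]_{O,\phi(H)} .
\end{equation}
By analyticity, (\ref{lap}) holds for all $b$. Since $x_B$ and $g$ are bounded, comparing total masses gives $c(b)=O(|b|)$. So $c=0$.

\smallskip
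\emph{Step 3: supports.} By (\ref{lap}) and uniqueness of Laplace transforms, $[1]_{O\cup B,H}$ is the image of $[1]_{O\cup B',\phi(H)}$ under $J_H$. The support of each measure has the cube $[-1,1]^{|O|+|B|}$ as its convex hull. An affine bijection of this cube onto itself is a signed permutation of the coordinates. So $J_H$ is a signed permutation, and by continuity it does not depend on $H\in U$. Relabeling $B'$ and changing signs accordingly gives (\ref{ind}) for $O\cup B$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm1}}
Let $d=d(G)$. There are finitely many connected rooted graphs $G'$ with $d(G')\le d$, so we may fix one. We put in $\mathcal N_G$ all parameters that are not regular or that vanish on an edge. Two root laws coincide exactly when $[1]_{\{o\},H}=[1]_{\{o\},H'}$ after adjusting the constant term of $H'$. It remains to show that for almost every regular $H\in\W_G$, every $H'\in\W_{G'}$ satisfying this equation defines an equivalent network.

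At a regular point the map $H\mapsto[1]_{\{o\},H}$ has injective differential. So the regular set is covered by countably many open sets $V$ with the following property. For some continuous functions $f_0,\dots,f_d$, the analytic map
\[M(H)=\Big(\int f_i\,d[1]_{\{o\},H}\Big)_{0\le i\le d}\]
is a diffeomorphism from $V$ onto an open subset of $\R^{d+1}$. Fix such a $V$, and define $M':\W_{G'}\to\R^{d+1}$ with the same $f_i$.

If $d(G')<d$, the image of $M'$ is null and we are done. Let $d(G')=d$. The critical values of $M'$ form a null set by Sard's theorem. The image under $M'$ of the non-regular points is null by Proposition \ref{regular}. We discard the $H\in V$ for which $M(H)$ lies in one of these two sets.

The regular non-critical points of $\W_{G'}$ are covered by countably many open sets $V'$ of regular points on which $M'$ is a diffeomorphism. Let $U$ be a connected component of $V\cap M^{-1}(M'(V'))$. For $H\in U$, the only candidate for $H'$ in $V'$ is $\phi(H)$, where $\phi=(M'|_{V'})^{-1}\circ M$. By analyticity, the set
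\[\{H\in U:\ [1]_{\{o\},H}=[1]_{\{o\},\phi(H)}\}\]
is either null or all of $U$. In the first case we discard it. In the second case, Proposition \ref{rigid} shows that $H$ and $\phi(H)$ define equivalent networks. We have discarded countably many null sets, which proves the first statement.

Assumption A1 entered only through Proposition \ref{regular}, applied to finitely many graphs. The second statement follows. \hfill$\square$

\subsubsection{Proof of Remark \ref{phi4}}\label{proofrem}
Here A1 holds by case (4) of Example 1. All the integrals above converge and are entire in the parameters. Compactness of $\X$ was used in two further places, both in Proposition \ref{rigid}.

In Step 2, the logarithms of the total masses of the two marginals in (\ref{lap}) are now $o(|b|^2)$. This still gives $c=0$.

In Step 3, both measures have Lebesgue densities of the form $\exp\{\sum_sA(\pm x_s)+O(1+|x|^2)\}$. Comparing terms of degree $k$ shows that the linear part of $J_H$ preserves $\sum_sx_s^k$. It is thus an isometry of the $\ell^k$ norm, and hence a signed permutation. Comparing terms of degree $k-1\ge3$ shows that the translation part of $J_H$ vanishes. \hfill$\square$

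\subsection{Every network: proof of Theorem \ref{thm2}}\label{proof2}
In this section $\rho(dx)=e^{A(x)}dx$ on $[-1,1]$. We show that for a typical $A$, integrating out $h$ in (\ref{layer}) loses nothing except the labels of its coordinates.

\subsubsection{Preliminaries}
A \emph{type} is a pair $(b,m)$, where $b\in\R$ and $m=(m_1\le\dots\le m_d)$ is a list of $d\ge0$ nonzero reals. A function of $d$ variables is \emph{$m$-symmetric} if it is invariant under the permutations of coordinates that fix $m$. We call $A$ \emph{separating} if the following holds. Whenever
\begin{equation}\label{rel}
\sum_i\int e^{t(b_i+m_i\cdot h)}E_i(h)\,\rho^{d_i}(dh)=0\qquad\text{for all }t\in\R,
\end{equation}
with finitely many distinct types $(b_i,m_i)$ and $m_i$-symmetric $E_i\in\mathcal E_{d_i}$, all the $E_i$ vanish.

\begin{prop}\label{spline}
Let $P$ be a polynomial that is positive on $[-1,1]$, let $\epsilon>0$, and let $k\ge0$ be an integer. Let $\xi_1,\xi_2,\ldots\in(-1,1)$ be algebraically independent over $\mathbb Q$. Then the function $A$ defined by
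\[e^{A(x)}=P(x)+\epsilon\sum_{j\ge1}2^{-j}(x-\xi_j)_+^{k+1}\]
is separating.
\end{prop}
\begin{proof}
Put $P_j(x)=\epsilon2^{-j}(x-\xi_j)^{k+1}$ for $j\ge1$. Put also $\xi_{-1}=-1$, $P_{-1}=P$, $\xi_0=1$ and $P_0=-\sum_{j\ne0}P_j$. Since $\sum_jP_j=0$, for any real $a\ne0$ the density of $\rho$ on $\R$ equals almost everywhere
\[\operatorname{sign}(a)\sum_{j\ge-1}P_j(x)\,\mathbf 1\{a(x-\xi_j)>0\}.\]
Fix a type $(b,m)$ with $d\ge1$ and a function $E\in\mathcal E_d$. Use this expression with $a=m_v$ in the $v$-th coordinate. The image of $E\rho^d$ under $h\mapsto b+m\cdot h$ then has density $\sum_{\mathbf j}\mathbf 1\{y>y_{\mathbf j}\}g_{\mathbf j}(y)$. The sum runs over $\mathbf j=(j_1,\dots,j_d)$, we have set $y_{\mathbf j}=b+\sum_vm_v\xi_{j_v}$, and
\[g_{\mathbf j}(y)=\frac{(y-y_{\mathbf j})^{d-1}}{m_1\cdots m_d}\int_\Sigma E(h)\prod_vP_{j_v}(h_v)\,d\sigma,\qquad h_v=\xi_{j_v}+\frac{(y-y_{\mathbf j})\sigma_v}{m_v}.\]
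Here $\Sigma=\{\sigma\ge0:\sum_v\sigma_v=1\}$ and $d\sigma=d\sigma_1\cdots d\sigma_{d-1}$. The $g_{\mathbf j}$ are entire, and their suprema on any disc are summable. If all $j_v\ge1$, then as $y\to y_{\mathbf j}$,
\begin{equation}\label{lead}
g_{\mathbf j}(y)=\Big(\kappa\,2^{-\sum_vj_v}E(\xi_{j_1},\dots,\xi_{j_d})+o(1)\Big)(y-y_{\mathbf j})^{d(k+2)-1},
\end{equation}
where $\kappa\ne0$ depends only on $m$, $k$ and $\epsilon$.

Now suppose that (\ref{rel}) holds with at least one term and with all $E_i\ne0$. The image measures of the terms sum to zero. The terms with $d_i=0$ are atoms at distinct points, and the others are absolutely continuous. So all $d_i\ge1$. Order the terms so that $d=d_1$ is maximal.

The field $\mathbb F_0$ generated by all the $b_i$ and $m_{iv}$ has finite transcendence degree over $\mathbb Q$. Hence only finitely many $\xi_n$ are algebraic over $\mathbb F_0(\xi_1,\dots,\xi_{n-1})$. So for some $n_0$, the $\xi_j$ with $j>n_0$ are algebraically independent over $\mathbb F_0(\xi_1,\dots,\xi_{n_0})$.

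Choose distinct $j_1,\dots,j_d>n_0$, and put $y=b_1+\sum_vm_{1v}\xi_{j_v}$. Suppose that also $y=b_i+\sum_vm_{iv}\xi_{j'_v}$. Comparing the coefficients of $\xi_{j_v}$ shows that each $j_v$ occurs in $\mathbf j'$. Since $d_i\le d$, the list $\mathbf j'$ is a rearrangement of $\mathbf j$, the list $m_i$ is the same rearrangement of $m_1$, and $b_i=b_1$. Both $m_i$ and $m_1$ are sorted. So $i=1$ and the rearrangement fixes $m_1$.

By Lemma \ref{jump}, the functions $g_{\mathbf j'}$ belonging to these rearrangements sum to zero. Since $E_1$ is $m_1$-symmetric, they all have the same coefficient in (\ref{lead}). Therefore $E_1(\xi_{j_1},\dots,\xi_{j_d})=0$. Thus the entire function $E_1$ vanishes on a product of $d$ disjoint, bounded, infinite sets. So $E_1=0$, which is a contradiction.
\end{proof}

\begin{prop}\label{baire}
For $0\le k\le\infty$, the separating functions form a dense $G_\delta$ subset $\mathcal A$ of $C^k([-1,1])$.
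\end{prop}
\begin{proof}
Let $\mathcal B_n$ be the set of continuous $A$ that admit a relation (\ref{rel}) with the following properties.
\begin{itemize}
\item There are at most $n$ terms, and all $d_i\le n$.
\item The numbers $0$, $b_i$, $m_{iv}$ lie in $[-n,n]$, and any two of them are equal or differ by at least $1/n$.
\item $|E_i(z)|\le ne^{n|z|^2}$ for all $i$, and $\sup_{[-1,1]^{d_1}}|E_1|\ge1/n$.
\end{itemize}
The non-separating functions are exactly those in $\bigcup_n\mathcal B_n$. Each $\mathcal B_n$ is closed under uniform convergence. Indeed, along a subsequence the dimensions and the pattern of equalities are constant, the types converge, and the $E_i$ converge locally uniformly by Montel's theorem. The limit is a relation with the same properties. So $\mathcal A$ is a $G_\delta$ set.

For finite $k$, approximate $e^A$ in $C^k$ by a polynomial and take $\epsilon$ small in Proposition \ref{spline}. This shows that $\mathcal A$ is dense. Consequently the complement of $\mathcal B_n$ is open and dense in $C^k$ for each finite $k$. Its smooth elements are then dense in every $C^k$ norm, so they form an open dense subset of $C^\infty$. Baire's theorem gives the case $k=\infty$.
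\end{proof}

Let $\mathcal H_{N,d}$ be the space of finite sums
\begin{equation}\label{class}
\Phi(x,h)=\sum_{(Q,W)}\exp\{Q(x)+x^TWh\}\,E_{Q,W}(h),\qquad x\in\R^N,\ h\in\R^d.
\end{equation}
Here $Q$ is a real polynomial of degree at most two with $Q(0)=0$, $W$ is a real $N\times d$ matrix with no zero column, and $E_{Q,W}\in\mathcal E_d$. The coefficients $E_{Q,W}$ are determined by $\Phi$. Indeed, for $h$ outside finitely many hyperplanes the exponents are distinct polynomials in $x$ without constant term, and the exponentials of such polynomials are linearly independent.

\begin{lemma}\label{unmix}
Let $A$ be separating. Let $\Phi\in\mathcal H_{N,d}$ and $\Phi'\in\mathcal H_{N,d'}$ be nonzero and symmetric in $h$. If $\int\Phi(x,h)\rho^d(dh)=\int\Phi'(x,h)\rho^{d'}(dh)$ for all $x\in\R^N$, then $d=d'$ and $\Phi=\Phi'$.
\end{lemma}
\begin{proof}
For a dense set of $x$, none of the vectors $x^TW$ arising from $\Phi$ or $\Phi'$ has a zero entry. Restricting to the lines $t\mapsto tx$ reduces the claim to $N=1$. So write
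\[\Phi(t,h)=\sum_{q,b,m}e^{qt^2+t(b+m\cdot h)}E_{q,b,m}(h).\]
By symmetry of $\Phi$ and uniqueness of the coefficients, $E_{q,b,\gamma m}(\gamma h)=E_{q,b,m}(h)$ for every permutation $\gamma$. Hence $E_{q,b,m}$ is $m$-symmetric, and $\int\Phi(t,h)\rho^d(dh)=\sum_qe^{qt^2}\Psi_q(t)$, where
\[\Psi_q(t)=\sum_{\text{types }(b,m)}n(m)\int e^{t(b+m\cdot h)}E_{q,b,m}(h)\,\rho^d(dh)\]
and $n(m)$ is the number of distinct rearrangements of $m$. The same holds for $\Phi'$. By Lemma \ref{gauss}, $\Psi_q=\Psi'_q$ for every $q$. Since $A$ is separating, the coefficients on the two sides agree type by type. As $\Phi\ne0$, this gives $d=d'$ and $\Phi=\Phi'$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm2}}
Let $A\in\mathcal A$. The condition is sufficient because automorphisms fix the root. Suppose conversely that the root laws coincide.

An \emph{ordering} of $\Lambda_r$ lists its nodes by nondecreasing distance from the root. Let $\Phi_r$ be the average, over all orderings, of the density of the ordered vector $X_{\Lambda_r}$ with respect to $\rho^{|\Lambda_r|}$. By (\ref{layer}), $\Phi_{r+1}\in\mathcal H_{N,d}$ with $N=|\Lambda_r|$ and $d=|\Lambda_{r+1}\setminus\Lambda_r|$. This function is symmetric in $h$, and integrating out $h$ gives $\Phi_r$. All these functions are analytic, so identities between them extend from the cube to the whole space.

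Define $\Phi'_r$ in the same way from $\mu'$. We have $\Phi_0=\Phi_0'$. By Lemma \ref{unmix} and induction, $|\Lambda_r|=|\Lambda'_r|$ and $\Phi_r=\Phi'_r$ for all $r$.

Each ordering contributes to $\Phi_{r+1}$ a term of (\ref{class}) with a positive coefficient, in which $Q$ is $H_{\Lambda_r}$ written in that ordering. There is no cancellation, so the same pairs $(Q,W)$ occur for $\theta$ and $\theta'$. Hence the restrictions of $\theta$ and $\theta'$ to the balls of radius $r$ are isomorphic, for every $r$. By K\"onig's lemma, $\theta$ and $\theta'$ are isomorphic. We identify them.

Let $\Gamma_r$ be the group of permutations of $\Lambda_{r+1}$ that preserve the distance to the root and all entries $\theta(s,\ell)$ with $s\in\Lambda_r$. Two orderings give the same pair $(Q,W)$ exactly when they differ by an element of $\Gamma_r$. Comparing the terms of $\Phi_{r+1}$ and $\Phi'_{r+1}$ that belong to one pair, we see that the laws of $X_{\Lambda_{r+1}}$ under $\mu$ and $\mu'$ have the same average over $\Gamma_r$.

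Fix $j$. As $r\to\infty$, the restrictions of $\Gamma_r$ to $\Lambda_j$ form a decreasing sequence of finite groups. By K\"onig's lemma it is eventually equal to the restriction of $\textsf{Aut}(\theta)$. So $\bar\mu$ and $\bar\mu'$ have the same marginal on $\Lambda_j$. Since $j$ is arbitrary, $\bar\mu=\bar\mu'$. \hfill$\square$

\subsection{Consistency and rate of convergence: proof of Theorem \ref{thm3}}\label{proof3}
The Dvoretzky--Kiefer--Wolfowitz inequality states that $\mathbb P(\|F_n-F_\star\|_\infty>\epsilon)\le2e^{-2n\epsilon^2}$ (\cite{massart}). So $\|F_n-F_\star\|_\infty=O_p(n^{-1/2})$, and almost surely $\|F_n-F_\star\|_\infty\le\sqrt{n^{-1}\log n}$ for all large $n$.

(a) The set $\{F_\theta:\theta\in\mathcal M(d)\}$ is compact, being a continuous image of finitely many cubes. Here a parameter that vanishes on some edges is replaced by the component of its root. By Theorem \ref{thm1}, $F_\star$ is at positive distance from this set when $d<d(G)$. So almost surely, for large $n$, we have $\hat d_n=d(G)$ and
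\begin{equation}\label{close}
\|F_{\hat\theta_n}-F_\star\|_\infty\le2\|F_n-F_\star\|_\infty .
\end{equation}
Consider a subsequence along which $\hat\theta_n$ has a fixed graph and converges. The root component of the limit has root law $F_\star$, so it is equivalent to $\theta_\star$. It therefore has $d(G)$ parameters. Thus no edge vanishes in the limit, and the fixed graph is isomorphic to $G$.

It follows that the graph of $\hat\theta_n$ is eventually $G$, and that $\hat\theta_n\to\theta_\star$ after relabelings and sign changes. Since $\theta_\star$ is regular, $\theta\mapsto F_\theta$ has injective differential at $\theta_\star$. Hence $\|\theta-\theta_\star\|_2\le C\|F_\theta-F_\star\|_\infty$ near $\theta_\star$, and (\ref{close}) gives the rate.

(b) Almost surely, the root law of $\tilde\mu_n$ converges to $F_\star$. Degrees in $\mathcal C$ are at most $L/\lambda$. By a diagonal argument, every subsequence has a further subsequence with the following properties, under consistent labelings. Each ball of $\tilde\theta_n$ is eventually constant as a graph, the entries on it converge, and the marginals of $\tilde\mu_n$ on it converge weakly.

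The limits define a network $\theta\in\mathcal C$, in which no edge has vanished, and a law $\mu$. The normalized kernels (\ref{dlr}) are continuous functions of finitely many entries and variables, so $\mu$ is a Gibbs measure of $\theta$. Its root law is $F_\star$. By Theorem \ref{thm2}, $\theta$ is isomorphic to $\theta_\star$. Since the initial subsequence was arbitrary, the claim follows. \hfill$\square$

\subsection{Two uniqueness lemmas}
\begin{lemma}\label{jump}
Let $(y_i)$ be a bounded real sequence, and let $g_i$ be entire functions with $\sum_i\sup_{|z|\le R}|g_i(z)|<\infty$ for every $R$. If $f(y)=\sum_i\mathbf 1\{y>y_i\}g_i(y)$ vanishes almost everywhere, then $\sum_{i:\,y_i=a}g_i\equiv0$ for every $a\in\R$.
\end{lemma}
\begin{proof}
After grouping terms we may assume that the $y_i$ are distinct. The series converges locally uniformly. So $f$ has one-sided limits everywhere, and its jump at $y_i$ is $g_i(y_i)$. Hence $g_i(y_i)=0$ for all $i$. Each term is then locally Lipschitz. By Cauchy's estimates the series may be differentiated term by term, and the derivatives $g_i'$ satisfy the same hypotheses. By induction all derivatives of $g_i$ vanish at $y_i$, so $g_i\equiv0$.
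\end{proof}

\begin{lemma}\label{gauss}
Let $\Psi_q$, for $q$ in a finite subset of $\R$, be Laplace transforms of compactly supported complex measures. If $\sum_qe^{qt^2}\Psi_q(t)=0$ on $\R$, then every $\Psi_q$ vanishes.
\end{lemma}
\begin{proof}
Otherwise let $q$ be the largest index with $\Psi_q\ne0$. The relation shows that $\Psi_q(t)\to0$ as $t\to\pm\infty$. Also $\Psi_q$ is entire, of exponential type, and bounded on the imaginary axis. By the Phragm\'en--Lindel\"of principle it is bounded in each quadrant. So it is constant, and hence zero. This is a contradiction.
\end{proof}

\end{document}
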